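\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{lindeberg}{Lindeberg's theorem}

\def\hat{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bO}{\mathbf O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bV}{\mathbf V}
\newcommand{\bH}{\mathbf H}
\newcommand{\bS}{\mathbf S}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Asymptotic Normality for Doubly Robust Estimation under Cluster Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings of language models are often incomplete, and ratings from the same user are dependent. \citet{zeng2025} showed that the doubly robust estimator of the mean rating is asymptotically normal for such data, even when the clusters are unequal and unbounded in size. Their proof rests on the central limit theorem for clustered samples of \citet{hansen2019}, which in turn rests on a uniform integrability lemma for cluster averages. We prove the theorem, under the same hypotheses, without either result. Dependence within clusters is handled by the triangle inequality, used once for real numbers and once in $L^r$, after which the classical central limit theorem for independent variables applies. The same argument covers sequential sampling and allows a weaker condition on moments and cluster sizes.
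\end{abstract}

\section{Introduction}

Many studies estimate an average response from a sample in which some responses were never recorded. When covariates explain the missingness, a standard tool is the doubly robust estimator, which corrects a fitted regression by inverse probability weighted residuals \citep{robins1994}. For independent observations its analysis is brief. The error is the sum of an average of influence functions, a product bias and a centered remainder, and the first of these is asymptotically normal by the classical central limit theorem \citep{kennedy2024}.

Clustering complicates this last step. The questions asked by one user of a language model, for instance, may be dependent in an unknown way, and some users ask far more questions than others. \citet{park2021} studied doubly robust estimation with clusters of bounded size. \citet{zeng2025} allowed the sizes to diverge and obtained a rate that adapts to the strength of the dependence. They take the normal limit from Theorem 2 of \citet{hansen2019}, so a complete proof of their result includes the proof of that theorem.

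That proof, the simplest we know at this generality, has two stages. A preliminary lemma shows that uniform integrability of $r$-th powers passes from individuals to cluster averages. Lindeberg's condition is then checked by choosing in turn a tolerance, a truncation level supplied by the lemma, and a sufficiently large sample size.

In this note we replace both stages by an inequality between real numbers. If $u=x_1+\dots+x_k$ and $a>0$, then
\begin{equation}\label{eq:key}
|u|\,I(|u|>a)\;\le\;\sum_{i=1}^k\Bigl(2|x_i|-\frac ak\Bigr)_+ ,
\end{equation}
because $|u|>a$ implies $|u|<2|u|-a\le\sum_i(2|x_i|-a/k)$. Each term on the right involves a single individual. Taking $L^r$ norms therefore bounds the Lindeberg sum by a marginal tail moment, which tends to zero by dominated convergence. No auxiliary lemma or truncation level is needed.

Inequality \eqref{eq:key} is a many-term variant of a textbook bound (see Appendix~\ref{app:related}). Our contribution is to observe that it gives the normal limit directly, under the full range of moment and size conditions. The two remainder terms are treated in the standard way, as in \citet{zeng2025}, and we include that argument for completeness.

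Section~\ref{sec:setup} fixes notation. Section~\ref{sec:hom} states the main theorem and a corollary of the new proof, Section~\ref{sec:seq} treats sequential sampling, and Section~\ref{sec:disc} concludes. The appendices contain related work, examples and proofs. The proof of the main theorem, in Appendix~\ref{app:main}, does not depend on the other appendices.

\section{Setup and Notation}\label{sec:setup}

There are $G$ independent clusters with nonrandom sizes $n_1,\dots,n_G$, and $n=\sum_g n_g$. Dependence within a cluster is unrestricted. Limits are taken as $n\to\infty$, and $G$, the sizes and the dependence may all change with $n$.

Cluster $g$ has covariates $\bX_g$. Its $i$-th member has covariates $\bW_{gi}$, an integrable response $Y_{gi}$, and an indicator $R_{gi}$ that equals one when the response is recorded. We observe $\bO_{gi}=(\bX_g,\bW_{gi},R_{gi},R_{gi}Y_{gi})$.

Nuisance functions are fitted on a training sample $D$. For a function $f$ of one observation, possibly depending on $D$, put $\|f\|^2=\E[f^2\mid D]$. The norms appearing in error bounds are understood to be finite. We write $I(\cdot)$ for an indicator and $x_+=\max(x,0)$.

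Besides elementary inequalities, dominated convergence and Slutsky's lemma, we use only the following classical result \citep[Theorem 27.2]{billingsley1995}. The proof of \citet{hansen2019} uses it as well.

\begin{lindeberg}
For each $n$, let $U_1,\dots,U_G$ be independent and centered, with $s_n^2=\sum_g\E[U_g^2]\in(0,\infty)$. If $s_n^{-2}\sum_g\E[U_g^2I(|U_g|>\epsilon s_n)]\to0$ for every $\epsilon>0$, then $s_n^{-1}\sum_gU_g\stackrel{d}{\to}N(0,1)$.
\end{lindeberg}

\section{Asymptotic Normality under Homogeneous Sampling}\label{sec:hom}

Suppose first that all $\bO_{gi}$ have one fixed marginal distribution. Write $\bV_{gi}=(\bX_g,\bW_{gi})$, and drop the subscripts for a generic individual. The propensity score is $\pi(\bV)=\PP(R=1\mid\bV)$ and the outcome regression is $\mu(\bV)=\E[Y\mid\bV,R=1]$.

\begin{assumption}[Missing at random]\label{asm:mar}
For every individual, $R\indep Y\mid\bV$, and $\pi(\bV)>0$ almost surely.
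\end{assumption}

Under this assumption $\mu(\bV)=\E[Y\mid\bV]$, so the target $\theta=\E[Y]$ equals $\E[\mu(\bV)]$.

\subsection{Doubly Robust Estimation}

Define the influence function
\begin{equation}\label{eq:phi}
\varphi(\bO)=\frac{R\{Y-\mu(\bV)\}}{\pi(\bV)}+\mu(\bV),
\end{equation}
and let $\hat\varphi$ be the same expression with estimates $\hat\pi,\hat\mu$ in place of $\pi,\mu$. The doubly robust estimator is $\hat\theta_{\rm DR}=n^{-1}\sum_g\sum_i\hat\varphi(\bO_{gi})$. The main theorem is the following.

\begin{theorem}[{\citealp[Theorem 1]{zeng2025}}]\label{thm:main}
Let Assumption~\ref{asm:mar} hold, and suppose that for constants $r\ge2$ and $C,c>0$:
\begin{enumerate}
\item $\E[|\varphi(\bO)|^r]<\infty$, and
\begin{equation}\label{eq:size}
\frac{(\sum_g n_g^r)^{2/r}}{n}\le C,\qquad \max_g\frac{n_g^2}{n}\to0;
\end{equation}
\item $\Omega_n:=n^{-1}\sum_g\Var\bigl(\sum_i\varphi(\bO_{gi})\bigr)\ge c$;
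\item $\hat\pi$ and $\hat\mu$ are computed from a sample $D$ independent of the data, and $\hat\pi\ge c$.
\end{enumerate}
Then
\begin{equation}\label{eq:expansion}
\hat\theta_{\rm DR}-\theta=\frac1n\sum_{g=1}^G\sum_{i=1}^{n_g}\{\varphi(\bO_{gi})-\theta\}+R_1+R_2,
\end{equation}
where $R_1=O_\PP(\|\hat\mu-\mu\|\,\|\hat\pi-\pi\|)$ and $R_2=O_\PP(v_n)$, with
\[
v_n^2=\frac1{n^2}\sum_{g=1}^G\Var\Bigl(\sum_{i=1}^{n_g}\{\hat\varphi(\bO_{gi})-\varphi(\bO_{gi})\}\Bigm|D\Bigr).
\]
If moreover $R_1+R_2=o_\PP(\sqrt{\Omega_n/n})$, then
\[
\sqrt{\frac n{\Omega_n}}\,(\hat\theta_{\rm DR}-\theta)\stackrel{d}{\to}N(0,1).
\]
\end{theorem}

Our proof uses \eqref{eq:size} and the lower bound on $\Omega_n$ only in its last inequality. Stopping one step earlier gives a weaker sufficient condition, in which no exponent $r$ appears.

\begin{corollary}\label{cor:weak}
Let $\xi=\varphi(\bO)-\theta$. Theorem~\ref{thm:main} remains true if Conditions 1 and 2 are replaced by the requirements that $\E[\xi^2]<\infty$, $\Omega_n>0$, and
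\begin{equation}\label{eq:marginal}
\frac1{n\Omega_n}\sum_{g=1}^G n_g^2\,\E\Bigl[\xi^2I\bigl(n_g|\xi|>\epsilon\sqrt{n\Omega_n}\bigr)\Bigr]\to0\qquad\text{for every }\epsilon>0.
\end{equation}
Conditions 1 and 2 imply these requirements.
\end{corollary}

Thus one may check Lindeberg's condition as if each cluster consisted of $n_g$ identical copies of one individual, while normalizing by the true variance. When the members of each cluster really are identical, \eqref{eq:marginal} is exactly Lindeberg's condition, a case discussed by \citet[Section 5]{hansen2019}. Example~\ref{ex:weaker} shows that the corollary is strictly more general than the theorem.

\section{Asymptotic Normality under Sequential Sampling}\label{sec:seq}

Now let the members of a cluster arrive in order $t=1,\dots,n_g$, with distributions that may differ. The history $\bH_{gt}$ consists of $\bW_{g1},\dots,\bW_{gt}$ and the pairs $(R_{gs},R_{gs}Y_{gs})$ for $s<t$.

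\begin{assumption}[Sequential missing at random]\label{asm:seq}
For all $g$ and $t$, $R_{gt}\indep Y_{gt}\mid\bX_g,\bH_{gt}$.
\end{assumption}

\begin{assumption}\label{asm:summary}
There are observed summaries $\bS_{gt}$, each a function of $(\bX_g,\bH_{gt})$, and functions $\pi>0$ and $\mu$ such that
\[
\PP(R_{gt}=1\mid\bX_g,\bH_{gt})=\pi(\bX_g,\bS_{gt}),\qquad
\E[Y_{gt}\mid\bX_g,\bH_{gt},R_{gt}=1]=\mu(\bX_g,\bS_{gt}).
\]
\end{assumption}

A subscript $gt$ on $\pi,\mu,\hat\pi,\hat\mu$ denotes evaluation at $(\bX_g,\bS_{gt})$. Define $\varphi_{gt}$ and $\hat\varphi_{gt}$ from these values as in \eqref{eq:phi}. The target is $\psi_n=n^{-1}\sum_{g,t}\E[Y_{gt}]$, and its estimator is $\hat\psi_{\rm DR}=n^{-1}\sum_{g,t}\hat\varphi_{gt}$.

\begin{theorem}[{\citealp[Theorem 2]{zeng2025}}]\label{thm:seq}
Let Assumptions~\ref{asm:seq} and~\ref{asm:summary} and Condition 3 of Theorem~\ref{thm:main} hold. Suppose that for some $r\ge2$ the sizes satisfy \eqref{eq:size} and
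\[
\lim_{M\to\infty}\sup_{n,g,t}\E\bigl[|\varphi_{gt}|^rI(|\varphi_{gt}|>M)\bigr]=0,
\]
and that $\Omega_n:=n^{-1}\sum_g\Var(\sum_t\varphi_{gt})\ge c>0$. Then
\[
\hat\psi_{\rm DR}-\psi_n=\frac1n\sum_{g,t}(\varphi_{gt}-\E[\varphi_{gt}])+T_1+T_2,
\]
where
\begin{align*}
T_1&=O_\PP\biggl(\frac1n\Bigl\{\sum_g\Var\Bigl(\sum_t(\hat\varphi_{gt}-\varphi_{gt})\Bigm|D\Bigr)\Bigr\}^{1/2}\biggr),\\
T_2&=O_\PP\biggl(\frac1n\sum_{g,t}\|\hat\pi_{gt}-\pi_{gt}\|\,\|\hat\mu_{gt}-\mu_{gt}\|\biggr).
\end{align*}
If moreover $T_1+T_2=o_\PP(\sqrt{\Omega_n/n})$, then $\sqrt{n/\Omega_n}\,(\hat\psi_{\rm DR}-\psi_n)\stackrel{d}{\to}N(0,1)$.
\end{theorem}

Since \eqref{eq:key} is deterministic, unequal distributions cause no new difficulty. The marginal tail moment in the proof of Theorem~\ref{thm:main} is replaced by its supremum over individuals.

\section{Discussion}\label{sec:disc}

The proof shows what each hypothesis is for. It bounds the Lindeberg sum by a product of two factors. The first condition in \eqref{eq:size} keeps one factor bounded. The other factor is a tail moment of a single influence function, and the second condition in \eqref{eq:size} sends its threshold to infinity. The joint distribution within a cluster enters this bound only through $\Omega_n$.

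For the same reason, the bound can be conservative when more is known about the dependence, such as a mixing rate. We have also left unchanged the hypothesis that $R_1+R_2$ is negligible, which must still be checked for any particular nuisance estimator.

\appendix

\section{Related Work}\label{app:related}

The closest earlier argument is that of \citet{hansen2019}. The conditions \eqref{eq:size} are theirs, as is the plan of applying Lindeberg's theorem to cluster sums after raising the exponent from $2$ to $r$. They also note, in their equations (11) and (12), that $n$ can be replaced by $n\Omega_n$ in \eqref{eq:size}. We keep their plan and remove their Lemma 1, together with the truncation argument built on it. That lemma and its analogues remain in use, for example in \citet{shimizu2024} and \citet{yomakou2026}.

Other limit theorems do not directly give Theorem~\ref{thm:main}. \citet{djogbenou2019} work under stronger regularity conditions. \citet{yap2023} allows two-way clustering, using Stein's method and bounded fourth moments. \citet[Theorem 1.4]{janson2021} treats $m$-dependent arrays by truncation and martingale approximation. For clusters of equal size his condition coincides with \eqref{eq:marginal}, so in that case the normal limit in Corollary~\ref{cor:weak} also follows from his theorem. For unequal sizes his condition can fail under the hypotheses of Theorem~\ref{thm:main}, as Example~\ref{ex:unequal} shows.

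The ingredients of \eqref{eq:key} are familiar. The two-term bound
\[
|x+y|\,I(|x+y|>a)\le2|x|\,I(|x|>a/2)+2|y|\,I(|y|>a/2)
\]
is the usual way to show that a sum of two uniformly integrable families is uniformly integrable. Lindeberg's condition is written in terms of the excess $(|x|-a)_+$ by, among others, \citet{guillotin2007}.

\section{Illustrative Examples of the Size Conditions}

In both examples $\pi\equiv1$ and $Y=W$ is symmetric, so that $\theta=0$ and $\xi=\varphi(\bO)=Y$.

\begin{example}[A borderline moment]\label{ex:weaker}
Take $k^2$ clusters of size $k$, so $n=k^3$. Let $\PP(|Y|>y)=y^{-4}/\log y$ for large $y$, and allow any dependence with $\Omega_n\asymp1$. Condition 1 fails for $r\ge4$ because $\E[Y^4]=\infty$. It fails for $r<4$, even with $n\Omega_n$ in place of $n$, because $(\sum_gn_g^r)^{2/r}/n=k^{4/r-1}\to\infty$. However, $\E[Y^2I(|Y|>y)]\le2y^{-2}/\log y$ for large $y$. The left side of \eqref{eq:marginal} is therefore $O(1/\log k)$, and Corollary~\ref{cor:weak} applies.
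\end{example}

\begin{example}[One large cluster]\label{ex:unequal}
Take one cluster of $m+1$ identical observations, where $m\asymp n^{1/4}$, and let all other clusters be singletons. Let $\PP(|Y|>y)=y^{-5/2}$ for $y\ge1$. Then $\Omega_n\to5$, and Conditions 1 and 2 hold with $r=2$. The condition of \citet{janson2021} for this $m$-dependent array is
\[
\frac m{\Omega_n}\,\E\Bigl[Y^2I\bigl(|Y|>\epsilon\sqrt{n\Omega_n}/m\bigr)\Bigr]\to0.
\]
Since $\E[Y^2I(|Y|>y)]=5y^{-1/2}$ for $y\ge1$, the left side instead grows like $n^{1/8}$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{The expansion.}
We suppress the argument $\bV$. Since $\E[R\mid\bV]=\pi$, $\E[RY\mid\bV]=\pi\mu$ and $D$ is independent of the data,
\begin{equation}\label{eq:bias}
\E[\varphi\mid\bV]=\mu,\qquad
\E[\hat\varphi\mid\bV,D]=\frac{\pi(\mu-\hat\mu)}{\hat\pi}+\hat\mu=\mu+\frac{(\hat\pi-\pi)(\hat\mu-\mu)}{\hat\pi}.
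\end{equation}
The first identity gives $\E[\varphi]=\theta$ and $\|\mu\|\le\|\varphi\|<\infty$. Hence $\hat\varphi=\{\pi(\varphi-\mu)+R(\mu-\hat\mu)\}/\hat\pi+\hat\mu$ is square integrable given $D$. Now \eqref{eq:expansion} holds with
\[
R_1=\E[\hat\varphi-\varphi\mid D],\qquad
R_2=\frac1n\sum_{g,i}\{\hat\varphi(\bO_{gi})-\varphi(\bO_{gi})\}-R_1 .
\]
By \eqref{eq:bias} and the Cauchy--Schwarz inequality, $|R_1|\le c^{-1}\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|$. Given $D$, the clusters are independent, so $R_2$ has mean zero and variance $v_n^2$. Chebyshev's inequality, averaged over $D$, gives $\PP(|R_2|>Mv_n)\le M^{-2}$ for all $M>0$.

\paragraph{The normal limit.}
Let $\xi_{gi}=\varphi(\bO_{gi})-\theta$ and $U_g=\sum_i\xi_{gi}$. The $U_g$ are independent and centered, with total variance $s_n^2=n\Omega_n\ge cn$. By dominated convergence,
\[
\tau(u):=\E\bigl[(2|\xi_{gi}|-u)_+^r\bigr]\downarrow0\qquad\text{as }u\to\infty .
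\]
Fix $\epsilon>0$ and put $a=\epsilon s_n$. On the event $|U_g|>a$,
\[
|U_g|\le2|U_g|-a\le\sum_{i=1}^{n_g}\bigl(2|\xi_{gi}|-a/n_g\bigr)_+ ,
\]
so Minkowski's inequality gives $\E[|U_g|^rI(|U_g|>a)]\le n_g^r\,\tau(a/n_g)$. On the same event $(U_g/a)^2\le|U_g/a|^r$. Therefore
\begin{equation}\label{eq:lind}
\frac1{a^2}\sum_g\E\bigl[U_g^2I(|U_g|>a)\bigr]
\le\sum_g\frac{n_g^r}{a^r}\,\tau\Bigl(\frac a{n_g}\Bigr)
\le\Bigl(\frac C{c\epsilon^2}\Bigr)^{r/2}\tau\Bigl(\frac{\epsilon\sqrt{cn}}{\max_gn_g}\Bigr)\to0,
\end{equation}
where the last two steps use $a\ge\epsilon\sqrt{cn}$ and \eqref{eq:size}. This is Lindeberg's condition, so $s_n^{-1}\sum_gU_g\stackrel{d}{\to}N(0,1)$. By \eqref{eq:expansion},
\[
\sqrt{n/\Omega_n}\,(\hat\theta_{\rm DR}-\theta)=s_n^{-1}\sum_gU_g+\sqrt{n/\Omega_n}\,(R_1+R_2),
\]
and Slutsky's lemma finishes the proof. \qed

\section{Proof of Corollary \ref{cor:weak}}

The expansion used only Assumption~\ref{asm:mar}, Condition 3 and $\E[\xi^2]<\infty$. For the normal limit, take $r=2$ in the first inequality of \eqref{eq:lind}. Since $\tau(u)\le4\E[\xi^2I(|\xi|>u/2)]$, the left side of \eqref{eq:lind} is at most
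\[
\frac4{a^2}\sum_gn_g^2\,\E\bigl[\xi^2I(n_g|\xi|>a/2)\bigr].
\]
This tends to zero by \eqref{eq:marginal} with $\epsilon/2$ in place of $\epsilon$, and the proof ends as before.

Under Conditions 1 and 2, raising the exponent from $2$ to $r$ bounds the left side of \eqref{eq:marginal} by
\[
\epsilon^2\,\frac{\sum_gn_g^r}{a^r}\;\E\Bigl[|\xi|^rI\bigl(|\xi|>a/\max_gn_g\bigr)\Bigr].
\]
As in \eqref{eq:lind}, the ratio is bounded and the expectation tends to zero. \qed

\section{Proof of Theorem \ref{thm:seq}}

By Assumptions~\ref{asm:seq} and~\ref{asm:summary}, \eqref{eq:bias} holds for each $(g,t)$ with $\bV=(\bX_g,\bH_{gt})$, and $\E[\varphi_{gt}]=\E[Y_{gt}]$. Put
\[
T_2=\frac1n\sum_{g,t}\E[\hat\varphi_{gt}-\varphi_{gt}\mid D],\qquad
T_1=\frac1n\sum_{g,t}(\hat\varphi_{gt}-\varphi_{gt})-T_2 .
\]
This gives the expansion. As in Appendix~\ref{app:main}, the Cauchy--Schwarz inequality bounds each term of $T_2$, and Chebyshev's inequality bounds $T_1$.

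For the normal limit, set $\xi_{gt}=\varphi_{gt}-\E[\varphi_{gt}]$ and
\[
\tau(u)=\sup_{n,g,t}\E\bigl[(2|\xi_{gt}|-u)_+^r\bigr].
\]
Uniform integrability gives $B:=\sup_{n,g,t}\E|\varphi_{gt}|<\infty$. For $u\ge2B$ we have
\[
(2|\xi_{gt}|-u)_+\le2|\varphi_{gt}|\,I(|\varphi_{gt}|>u/2-B),
\]
so $\tau(u)\downarrow0$, again by uniform integrability. With this $\tau$, the derivation of \eqref{eq:lind} is unchanged. Lindeberg's theorem and Slutsky's lemma give the result. \qed

\end{document}
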